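# On the deviation inequality for the symmetrized mean of random matrices

Claude

*Autonomous unpublished manuscript*

We study the symmetrized mean
$$\mathcal S_d=\frac{(n-d)!}{n!}\sum_{j_1,\dots,j_d\ \mathrm{distinct}}A_{j_1}^*\cdots A_{j_d}^*A_{j_d}\cdots A_{j_1}$$
of $n$ independent random matrices with $EA_j^*A_j=1$ and $E\|\mathcal S_1-1\|\le\varepsilon$. Albar, Junge and Zhao gave a deviation bound of order $d\varepsilon$ for $d\ll n$. We show how far this bound can be improved when the dimension is unrestricted. For fixed $\varepsilon$ and $d=\lceil\alpha n\rceil$, we find the exact exponential growth rate of the largest possible value of $E\|\mathcal S_d\|$. Uniformly bounded i.i.d. positive matrices come arbitrarily close to this rate with high probability. As $\varepsilon\to0$, the rate is asymptotic to $\varepsilon\alpha/(1-\alpha)$ if $\alpha<1$, and to $2\sqrt\varepsilon$ if $\alpha=1$. When $d/n$ and $d\varepsilon$ tend to zero, we obtain the deviation bound with optimal constant $1$ and no boundedness assumption. We also give an application to the incremental gradient method with noiseless isotropic random data.

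## 1. Introduction

For nonnegative numbers, MacLaurin's refinement of the arithmetic-geometric mean (AGM) inequality bounds the average product of $d$ distinct terms by the $d$-th power of the arithmetic mean. Recht and Ré [13] proposed matrix versions in order to compare sampling with and without replacement. Lai and Lim [8] and De Sa [6] showed that the direct analogue for positive matrices is false. Recent work on fixed families includes a positive result near the identity [12] and exponential counterexamples to an expected-norm version [9]. One may still hope that such inequalities nearly hold for random families.

Write $[n]=\{1,\dots,n\}$ and $(n)_d=n!/(n-d)!$. For square matrices $A_1,\dots,A_n$ of the same size and $1\le d\le n$, let
$$\mathcal S_d=\frac1{(n)_d}\sum_{j_1,\dots,j_d\ \mathrm{distinct}}A_{j_1}^*\cdots A_{j_d}^*A_{j_d}\cdots A_{j_1},\qquad \mathcal S_0=1 .$$
The same average over all $n^d$ tuples is the with-replacement mean $\mathbb E_{wr,d}$. It satisfies $\|\mathbb E_{wr,d}\|\le\|\mathcal S_1\|^d$. For a random matrix $X$, put $\|X\|_p=(E\|X\|^p)^{1/p}$, where $\|\cdot\|$ is the operator norm. We consider independent random matrices such that, for some $\varepsilon>0$,
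$$EA_j^*A_j=1\quad(j\in[n]),\qquad \|\mathcal S_1-1\|_p\le\varepsilon. \tag{1.1}$$
In particular $E\mathcal S_d=1$.

For i.i.d. families satisfying (1.1), Albar, Junge and Zhao [2, Theorem 1.3] state that
$$\|\mathcal S_d-1\|_p=O(d\varepsilon)\qquad\text{for } d\ll n. \tag{1.2}$$
Their argument leads to the bound $fe^f$, where
$$f=d\varepsilon+\Big(1+\varepsilon+\sup_j\|A_j\|^2\Big)\frac{d(d-1)}{n-d+1}.$$
This needs bounded matrices, and it is small only for $d\ll\sqrt n$. Their earlier estimate for unsymmetrized products [1, Proposition 4.1] needs $d\varepsilon\le1/3$ and a square function condition, and it passes from $p$-th moments to $(p/d)$-th moments.

How large can $\mathcal S_d$ be under (1.1) alone? MacLaurin's inequality suggests $(1+\varepsilon)^d$. For long products the answer is larger. Let $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ and define
$$R(\alpha,\varepsilon)=\min_{s>0}\big[\log(1+s)+\varepsilon s-\alpha\log s\big]-H(\alpha),\qquad 0<\alpha\le1. \tag{1.3}$$
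We will see that $R(\alpha,\varepsilon)>\alpha\log(1+\varepsilon)$ and that, as $\varepsilon\to0$,
$$R(\alpha,\varepsilon)\sim\frac{\alpha\varepsilon}{1-\alpha}\quad(\alpha<1),\qquad R(1,\varepsilon)\sim2\sqrt\varepsilon. \tag{1.4}$$
Our first result is a construction.

**Theorem 1.1.** *Fix $0<\alpha\le1$, $\varepsilon>0$ and $R'<R(\alpha,\varepsilon)$, and let $d=\lceil\alpha n\rceil$. There is a constant $C$, and for each large $n$ there are i.i.d. positive semidefinite matrices $A_1,\dots,A_n$ of dimension $e^{O(n\log n)}$, such that:*

1. *$\|A_j\|\le C$, and for each $1\le p<\infty$, condition (1.1) holds for all large $n$;*
2. *with probability tending to one, $\|\mathcal S_1-1\|\le\varepsilon$ and $\|\mathcal S_d\|\ge e^{R'n}$.*

Thus $\|\mathcal S_d\|$ can exceed $\|\mathbb E_{wr,d}\|$ by an exponential factor on a typical i.i.d. sample. For $d=n$, a small error $\varepsilon$ in the arithmetic mean can become an error of about $2\sqrt\varepsilon$ in the geometric mean $\|\mathcal S_n\|^{1/n}$. No example has a larger rate.

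**Theorem 1.2.** *Let $A_1,\dots,A_n$ be independent random matrices satisfying (1.1) with $p=1$. Then:*

1. *$E\|\mathcal S_d\|\le(n+1)\,e^{nR(d/n,\varepsilon)}$ for $1\le d\le n$;*
2. *$E\|\mathcal S_d\|\le2\exp\big(\frac{n}{n-d}\,d\varepsilon\big)$ for $1\le d<n$;*
3. *$E\|\mathcal S_n\|\le\exp(2n\sqrt\varepsilon)$.*

For short products we prove (1.2) in every moment, without the term in $d^2/n$.

**Theorem 1.3.** *Let $A_1,\dots,A_n$ be independent random matrices satisfying (1.1) with $1\le p<\infty$. If $x:=\frac{n}{n-d+1}\,d\varepsilon<\frac14$, then*
$$\|\mathcal S_d-1\|_p\le\frac{x}{(1-2\sqrt x)^2}.$$

Let $\Lambda(n,d,\varepsilon)$ be the supremum of $E\|\mathcal S_d\|$ over all dimensions and all i.i.d. families satisfying (1.1) with $p=1$.

**Corollary 1.4.**

1. *For fixed $0<\alpha\le1$ and $\varepsilon>0$, we have $\frac1n\log\Lambda(n,\lceil\alpha n\rceil,\varepsilon)\to R(\alpha,\varepsilon)$.*
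2. *If $d/n\to0$ and $\varepsilon\to0$, then $\log\Lambda(n,d,\varepsilon)\sim d\varepsilon$.*

Theorem 1.2 is a relative of McMullen's inequality for the Wills functional [10]. In Vitale's Gaussian form [15], that inequality reads
$$\log E\sup_{t\in T}e^{\langle t,g\rangle-|t|^2/2}\le E\sup_{t\in T}\langle t,g\rangle .$$
Augeri [3] proved a Bernoulli version up to a constant. In these results a single parameter $t$ is chosen after the sample is seen. In a matrix product, the vector on which a factor acts also changes at every step, and Lemma 2.4 is our tool for handling this. We combine it with the Herbst argument [5], run along a nonlinear evolution in the spirit of Bobkov, Gentil and Ledoux [4]. The resulting monotonicity parallels Mourtada's proof of McMullen's inequality [11, Appendix A.4].

Section 2 contains the proofs of Theorems 1.2 and 1.3. In Section 3 we construct the examples and deduce Corollary 1.4. Section 4 treats the incremental gradient method.

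## 2. Upper bounds for the symmetrized mean

Throughout this section the $A_i$ are independent, $B_i=A_i^*A_i$ and $EB_i=1$. We write $E_i$ for integration over the $i$-th matrix only. For $M\subset[n]$, let $\mathcal S_k(M)$ be the symmetrized mean of $(A_i)_{i\in M}$, and abbreviate $M\setminus\{i\}$ to $M-i$.

### 2.1. Long products

We will bound a generating function.

**Theorem 2.1.** *Let $h=nE(\|\mathcal S_1\|-1)_+$. For $1\le d\le n$ and $s\ge0$,*
$$E\Big\|\sum_{k=0}^n\binom nk s^k\,\mathcal S_{\min(k,d)}\Big\|\le(1+s)^ne^{hs}.$$

Replacing each $A_i$ by $A_i\oplus1$ preserves $h$ and does not decrease the left side. We make this replacement for the proof, so that
$$\Big\|\sum_iy_iB_i\Big\|\ge\sum_iy_i\quad(y_i\ge0),\qquad E\Big\|\sum_{i=1}^nB_i\Big\|=n+h. \tag{2.1}$$
Define scalar functions recursively by
$$V_\emptyset(s)=1,\qquad V_M(s)=1+\int_0^s\Big\|\sum_{i\in M}V_{M-i}(t)B_i\Big\|\,dt. \tag{2.2}$$
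Each $V_M$ has a locally Lipschitz derivative. By induction, $1\le V_M\le\prod_{i\in M}(1+s\|B_i\|)$.

**Example 2.2.** Apply (2.2) to nonnegative scalars $B_i$. Then $V_M=\prod_{i\in M}(1+sB_i)$. With
$$\phi(r)=r-1-\log r\ge0,$$
a direct calculation gives
$$\sum_{i\in M}\phi(V_{M-i}/V_M)=\log V_M-sV_M'/V_M .$$
For matrices this identity will become an inequality.

**Lemma 2.3.** *For $M\subset[n]$, $j\in M$ and $d\ge0$:*

1. *$V_{M-j}\le V_M$;*
2. *$E_jV_M\ge(1+s)V_{M-j}$;*
3. *$G_{M,d}:=\sum_{k=0}^{|M|}\binom{|M|}ks^k\mathcal S_{\min(k,d)}(M)\le V_M\cdot1$.*

*Proof.* In each part the two sides agree at $s=0$. We compare their derivatives, by induction on $|M|$.

Part (1) follows from
$$0\le\sum_{i\in M-j}V_{M-i-j}B_i\le\sum_{i\in M}V_{M-i}B_i .$$

For (2), Jensen's inequality and $EB_j=1$ give
$$E_jV_M'\ge\Big\|V_{M-j}\cdot1+\sum_{i\in M-j}(E_jV_{M-i})B_i\Big\|\ge V_{M-j}+(1+s)V_{M-j}' .$$

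For (3) with $d=0$, we have $G_{M,0}=(1+s)^{|M|}$, and (2.1) gives $V_M'\ge|M|(1+s)^{|M|-1}$. For $d\ge1$ we use
$$\mathcal S_k(M)=\frac1{|M|}\sum_{i\in M}A_i^*\mathcal S_{k-1}(M-i)A_i .$$
It yields
$$G_{M,d}'=\sum_{i\in M}A_i^*G_{M-i,d-1}A_i\le\sum_{i\in M}V_{M-i}B_i\le V_M'\cdot1. \qquad\square$$

The next lemma is the main step.

**Lemma 2.4.** *For arbitrary positive semidefinite $B_i$, all $M$ and all $s\ge0$,*
$$\sum_{i\in M}\phi\Big(\frac{V_{M-i}}{V_M}\Big)\le\log V_M-s\frac{V_M'}{V_M}.$$

*Proof.* Put $L_M=\log V_M$ and
$$\Theta_M=sL_M'-L_M+\sum_{i\in M}\phi(V_{M-i}/V_M).$$
This function is locally Lipschitz and vanishes at $s=0$. We show that $\Theta_M\le0$ by induction on $|M|$, starting from $\Theta_\emptyset=0$. For distinct $i,j\in M$, set
$$r_i=\frac{V_{M-i}}{V_M},\qquad \ell_i=L_{M-i}'-L_M',\qquad c_{ij}=c_{ji}=\frac{V_MV_{M-i-j}}{V_{M-i}V_{M-j}}.$$
Then $r_i'=r_i\ell_i$, and (2.2) gives
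$$L_M'=\Big\|\sum_ir_iB_i\Big\|,\qquad L_{M-j}'=\Big\|\sum_{i\ne j}r_ic_{ij}B_i\Big\|. \tag{2.3}$$

Fix $s>0$ at which $L_M''$ exists. Choose a unit vector $\xi$ such that the numbers $\omega_i=r_i(s)\langle B_i\xi,\xi\rangle\ge0$ sum to $L_M'(s)$. The function $L_M'-\sum_ir_i\langle B_i\xi,\xi\rangle$ is nonnegative and vanishes at $s$, so its derivative vanishes there. Hence $L_M''=\sum_i\omega_i\ell_i$ at $s$, and
$$\Theta_M'=s\sum_i\omega_i\ell_i-\sum_j(1-r_j)\ell_j .$$
Testing the second norm in (2.3) on $\xi$ shows that
$$\ell_j\ge\sum_{i\ne j}\omega_i(c_{ij}-1)-\omega_j .$$
Since $r_j\le1$ by Lemma 2.3(1), we obtain
$$\Theta_M'\le\sum_i\omega_i\Big[s\ell_i+1-r_i+\sum_{j\ne i}(r_j-1)(c_{ij}-1)\Big]. \tag{2.4}$$
On the other hand,
$$\begin{aligned}
\Theta_{M-i}-\Theta_M&=s\ell_i-\log r_i-\phi(r_i)+\sum_{j\ne i}\big[\phi(r_jc_{ij})-\phi(r_j)\big]\\
&=s\ell_i+1-r_i+\sum_{j\ne i}\big[r_j(c_{ij}-1)-\log c_{ij}\big].
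\end{aligned}$$
This exceeds the bracket in (2.4) by $\sum_{j\ne i}\phi(c_{ij})\ge0$. By the induction hypothesis,
$$\Theta_M'\le\sum_i\omega_i(\Theta_{M-i}-\Theta_M)\le-L_M'\Theta_M .$$
Thus $(V_M\Theta_M)'\le0$ almost everywhere, and $\Theta_M\le0$. $\square$

*Proof of Theorem 2.1.* Write $V=V_{[n]}$ and $V^i=V_{[n]-i}$. By Lemma 2.3(3) and (2.1), it is enough to prove
$$EV(s)\le(1+s)^n\exp\Big(s\Big(E\Big\|\sum_iB_i\Big\|-n\Big)\Big). \tag{2.5}$$

Suppose first that the $B_i$ are bounded. Let $\operatorname{Ent}V=E(V\log V)-EV\log EV$, and define $\operatorname{Ent}_i$ in the same way with $E_i$. Subadditivity of entropy [5, Theorem 4.22] states that
$$\operatorname{Ent}V\le\sum_iE\operatorname{Ent}_iV$$
for a positive function of independent variables. Since $V^i$ does not depend on $B_i$, expanding $\phi$ gives
$$\operatorname{Ent}_iV=E_i\big[V\phi(V^i/V)\big]-(E_iV)\,\phi(V^i/E_iV).$$
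The function $\phi$ decreases on $(0,1]$, so Lemma 2.3(2) gives $\phi(V^i/E_iV)\ge\phi(\frac1{1+s})$. Put $W=EV$. Summing over $i$ and applying Lemma 2.4, we find
$$E(V\log V)-W\log W\le E(V\log V)-sW'-n\phi\Big(\frac1{1+s}\Big)W .$$
For $g=\log W-n\log(1+s)$, this says that $sg'\le g$. Hence $g(s)/s$ is nonincreasing. Its limit at zero is $g'(0)=E\|\sum_iB_i\|-n$, which proves (2.5).

In general, replace $B_i$ on the event $\{\|B_i\|>T\}$ by its conditional mean on that event. The new matrices are independent, bounded and positive, with mean $1$. By conditional Jensen, $E\|\sum_iB_i\|$ does not increase. Almost surely they equal the original matrices for all large $T$, so Fatou's lemma gives (2.5). $\square$

*Proof of Theorem 1.2.* We have $h\le n\varepsilon$. Keep only the terms $k\ge d$ in Theorem 2.1 and write $t=s/(1+s)$. Then
$$P\big(\mathrm{Bin}(n,t)\ge d\big)\;E\|\mathcal S_d\|\le\exp\Big(\frac{n\varepsilon t}{1-t}\Big),\qquad0<t<1. \tag{2.6}$$
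The probability is at least $\binom nds^d(1+s)^{-n}$, and $\binom nd\ge e^{nH(d/n)}/(n+1)$. Minimizing over $s$ proves (1).

For (2), take $t=d/n$ and recall that an integer mean of a binomial law is also a median.

For (3), use $E\|\mathcal S_n\|\le(1+1/s)^ne^{n\varepsilon s}$ with $s=\varepsilon^{-1/2}$. $\square$

**Remark 2.5.** Theorem 1.2 does not extend to second moments. Take i.i.d. scalars with $\|\mathcal S_1-1\|_2=\varepsilon$, and expand $\mathcal S_d$ in products of the variables $B_i-1$. By orthogonality,
$$E\mathcal S_d^2=\sum_k\binom dk^2\binom nk^{-1}(n\varepsilon^2)^k\ge\sum_k\binom dk^2k!\,\varepsilon^{2k}.$$
The last sum tends to $e^{x^2}$ when $d\to\infty$ and $d\varepsilon\to x$.

### 2.2. Short products

Here we combine the folding identity of [2] with sample splitting, an idea that goes back to Hoeffding [7].

*Proof of Theorem 1.3.* Put $h=n\varepsilon$. By conditional Jensen, $\|\sum_{i\in I}(B_i-1)\|_p\le h$ for every $I\subset[n]$.

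Let $\Psi_j^M(X)$ be the average of $A_{i_1}^*\cdots A_{i_j}^*XA_{i_j}\cdots A_{i_1}$ over distinct indices in $M$. For self-adjoint $X$ we have $\|\Psi_j^M(X)\|\le\|X\|\,\|\mathcal S_j(M)\|$. If $1\le r\le|M|-j$, then by symmetry
$$\mathcal S_{j+1}(M)-\mathcal S_j(M)=\binom{|M|}r^{-1}\sum_{I\subset M,\ |I|=r}\Psi_j^{M\setminus I}\Big(\frac1r\sum_{i\in I}(B_i-1)\Big).$$
The matrices indexed by $I$ are independent of those indexed by $M\setminus I$. Therefore
$$\|\mathcal S_{j+1}(M)-\mathcal S_j(M)\|_p\le\frac hr\max_{I\subset M,\ |I|=r}\|\mathcal S_j(M\setminus I)\|_p .$$
For real $y>0$, define
$$\Delta_j(y)=1+\max\big\{\|\mathcal S_j(M)-1\|_p:\ |M|\ge j+y-1\big\},$$
where an empty maximum is $0$. Taking $r=\lceil y_1\rceil$ above gives
$$\Delta_{j+1}(y_1+y_2)\le\Delta_j(y_1+y_2)+\frac h{y_1}\Delta_j(y_2),\qquad y_1,y_2>0. \tag{2.7}$$

We claim that $\Delta_j(y)\le y/(y-4hj)$ whenever $y>4hj$. This is clear for $j=0$. For the induction step let $z=y-4hj>4h$, and use (2.7) with $y_1=z/2$ and $y_2=y-z/2$:
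$$\Delta_{j+1}(y)\le\frac yz+\frac{2h}z\cdot\frac{2y}z\le\frac y{z-4h}.$$

Now let $N=n-d+1$ and $\theta=2\sqrt x<1$, so that $4hd=\theta^2N$. The claim gives $\Delta_j(\theta N)\le1/(1-\theta)$ for $j\le d$. Apply (2.7) $d$ times with $y_1=(1-\theta)N$ and $y_2=\theta N$. We get
$$\|\mathcal S_d-1\|_p\le\Delta_d(N)-1\le\frac{x}{(1-\theta)^2}. \qquad\square$$

## 3. Examples attaining the upper bounds

For short products, commuting matrices are enough.

**Example 3.1.** Let $X_1,\dots,X_n$ be independent and uniform in $[N]$, where $N\ge(2+\varepsilon)n$. For each $n$-element set $U\subset[N]$, let $f_U$ equal $1+\varepsilon$ on $U$ and $1-\varepsilon n/(N-n)$ elsewhere. Let $A_i$ be the diagonal matrix with entries $\sqrt{f_U(X_i)}$, indexed by $U$. Then $EA_i^2=1$. Every sample lies in some $U$, so
$$\|\mathcal S_1-1\|=\varepsilon,\qquad\|\mathcal S_d\|=(1+\varepsilon)^d .$$
In particular $\|\mathcal S_d-1\|_p\ge d\varepsilon$. Thus Theorem 1.3 is asymptotically exact when $d/n\to0$ and $d\varepsilon\to0$.

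Diagonal matrices obey MacLaurin's inequality, so Theorem 1.1 needs a noncommutative construction. We first rewrite the rate.

**Lemma 3.2.** *Let $\rho\in(0,\alpha)$ be the solution of $\rho(1-\alpha+\rho)=\varepsilon(\alpha-\rho)$. Then*
$$R(\alpha,\varepsilon)=H(\alpha-\rho)-H(\alpha)+\rho\log\frac{e\varepsilon}\rho. \tag{3.1}$$
*The function $R$ is continuous, satisfies (1.4), and exceeds $\alpha\log(1+\varepsilon)$.*

*Proof.* The minimizer in (1.3) is the unique solution of $\frac s{1+s}+\varepsilon s=\alpha$, namely $s=\rho/\varepsilon$. Since $s/(1+s)=\alpha-\rho$, we have
$$H(\alpha-\rho)=\log(1+s)-(\alpha-\rho)\log s .$$
This gives (3.1), the continuity of $R$, and $R(\alpha,0+)=0$.

By (1.3), $\partial R/\partial\varepsilon=s$. As $\varepsilon\to0$, we have $s\to\alpha/(1-\alpha)$ if $\alpha<1$, and $s\sim\varepsilon^{-1/2}$ if $\alpha=1$. Integrating gives (1.4).

Finally, with $s'=(1+\varepsilon)s$,
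$$\log(1+s)+\varepsilon s>\log(1+s')\ge H(\alpha)+\alpha\log s' .$$
This is the last assertion. $\square$

We describe the construction as a card game. Fix $\alpha$, an integer $K\ge2$, and numbers $0<\delta<1$ and $0<\varepsilon'<\varepsilon$. Implied constants may depend on these. Put
$$d=\lceil\alpha n\rceil,\qquad h=n\varepsilon',\qquad u=\lceil n/K^2\rceil .$$
Let $\Omega$ be a linearly ordered set of *cards*, divided into $K$ *suits* $\Omega_1,\dots,\Omega_K$ of $n^5$ cards each.

- A *bet* is a function $f=K1_{\Omega_k}+\frac hu1_U$ on $\Omega$, where $k\in[K]$ and $|U|\le u$. Every bet is bounded by $\beta=K+\varepsilon K^2$.
- A *word* is a sequence of at most $d$ cards in which neighbouring cards differ.
- A *strategy* $F$ assigns a bet $f_w$ to every word $w$ of length less than $d$.
- A *balanced deck* is a set $D$ of $n$ cards such that $n_k=|D\cap\Omega_k|$ satisfies $|n_k-n/K|\le n^{2/3}$ for all $k$.

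The payoff of $F$ on a shuffled deck $D$ is
$$\Pi(F,D)=\frac1{(n)_d}\sum_{x_1,\dots,x_d\in D\ \mathrm{distinct}}\ \prod_{t=1}^df_{x_1\dots x_{t-1}}(x_t).$$

Every bet has average at most $1+\varepsilon'+o(1)$ on a balanced deck. The strategy below goes through the suits in order. It may leave a suit unfinished, because the term $\frac hu1_U$ collects the omitted cards later. The freedom in choosing when to collect them produces the gain.

**Lemma 3.3.** *For large $n$, every balanced deck $D$ has a strategy $F_D$ such that, uniformly in $D$,*
$$\frac1n\log\Pi(F_D,D)\ge\Big(1-\frac1K\Big)R(\alpha,\varepsilon')-\frac1K-o(1).$$

*Proof.* Let $\rho$ be given by Lemma 3.2 for $(\alpha,\varepsilon')$, and put $q=\lfloor\rho n/K\rfloor$. Round each $dn_k/n$ up or down to obtain integers $b_k\le n_k$ with sum $d$. Set
$$a_k=b_k-q\ \ (k<K),\qquad a_K=b_K,\qquad q_1=0,\qquad q_k=q\ \ (k\ge2).$$
For large $n$ the $a_k$ are positive, because $\rho<\alpha$. The numbers $d_k=a_k+q_k$ sum to $d$. Split the $d$ steps into consecutive blocks of lengths $d_1,\dots,d_K$.

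During block $k$, the strategy bets $K1_{\Omega_k}+\frac hu1_U$. Here $U$ consists of the $u$ smallest cards of $D\cap\Omega_{k-1}$ that have not yet appeared, or of all of them if fewer remain. In block $1$ we take $U=\emptyset$.

In the sum defining $\Pi$, keep only the sequences whose $k$-th block has $a_k$ cards of suit $k$ and $q_k$ cards of suit $k-1$, for every $k$. The positions of the two suits in block $k$ can be chosen in $\binom{d_k}{q_k}$ ways. Suit $k$ has not appeared before, so its cards contribute $K^{a_k}(n_k)_{a_k}$.

At the start of block $k\ge2$, at least $q$ cards of suit $k-1$ remain. When $j$ of them remain, the sum of the bet over them is $h\min(1,j/u)$. Hence these cards contribute at least
$$h^q\prod_{j=1}^q\min(1,j/u)\ge h^q\frac{u!}{u^u}\ge h^qe^{-u}.$$
Multiplying over the blocks, we get
$$\begin{aligned}
\Pi(F_D,D)&\ge\frac{e^{-Ku}}{(n)_d}\prod_{k=1}^K\binom{d_k}{q_k}K^{a_k}(n_k)_{a_k}h^{q_k}\\
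&=e^{-Ku}\cdot\frac{K^d\prod_kd_k!}{d!}\cdot\frac{\prod_k\binom{n_k}{a_k}}{\binom nd}\cdot\Big(\frac{(h/K)^q}{q!}\Big)^{K-1}.
\end{aligned}$$
The first factor is $e^{-n/K-O(1)}$. The second is at least $1$, by the multinomial theorem. By Stirling's formula, the logarithms of the third and fourth are
$$n\Big(1-\frac1K\Big)\big(H(\alpha-\rho)-H(\alpha)\big)+o(n)\qquad\text{and}\qquad n\Big(1-\frac1K\Big)\rho\log\frac{e\varepsilon'}\rho+o(n).$$
Now apply (3.1). $\square$

Next we encode a strategy by positive matrices. They act on the space with orthonormal basis $(e_w)$ indexed by words. For words of length $d$, put $f_w=1$.

**Lemma 3.4.** *For every strategy $F$ there are positive semidefinite matrices $T_x^F$, $x\in\Omega$, of norm at most $\sqrt\beta/\delta$, with the following properties.*

1. *For every nonempty $X\subset\Omega$,*
$$\Big\|\sum_{x\in X}(T_x^F)^2-\sum_w\Big(\sum_{x\in X}f_w(x)\Big)e_we_w^*\Big\|\le\frac{4\beta}{\delta^2}\sqrt{|X|}.$$
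2. *For every set $D$ of $n$ cards, the mean $\mathcal S_d$ of the family $(T_x^F)_{x\in D}$ has norm at least $(1-\delta^2)^d\,\Pi(F,D)$.*

*Proof.* In this proof, a primed sum omits the terms in which $w$ ends with $x$. Put $v_{w,x}=\delta e_w+\sqrt{1-\delta^2}\,e_{wx}$ and
$$T_x=T_x^F=\frac1\delta{\sum_{|w|<d}}'\sqrt{f_w(x)}\;v_{w,x}v_{w,x}^*+{\sum_{|w|=d}}'e_we_w^* .$$
For fixed $x$, the unit vectors appearing here have disjoint supports. This gives the norm bound. With $\lambda=\sqrt{1-\delta^2}/\delta$, it also gives
$$T_x^2={\sum_{|w|\le d}}'f_w(x)e_we_w^*+\lambda{\sum_{|w|<d}}'f_w(x)\big(e_{wx}e_w^*+e_we_{wx}^*\big)+\lambda^2{\sum_{|w|<d}}'f_w(x)e_{wx}e_{wx}^* .$$

Sum this over $x\in X$. The first term differs from the diagonal matrix in (1) by at most $\beta$, since at most one $x$ is omitted for each $w$. The second term is $\lambda(Z+Z^*)$, where the columns of $Z$ have disjoint supports and norm at most $\beta\sqrt{|X|}$. The third has norm at most $\lambda^2\beta$, since a word can be written as $wx$ in at most one way. The total error is at most $\beta+2\lambda\beta\sqrt{|X|}+\lambda^2\beta$, which proves (1).

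All entries of $T_x$ are nonnegative, and $\langle T_xe_w,e_{wx}\rangle^2=(1-\delta^2)f_w(x)$. Hence, for distinct cards,
$$\|T_{x_d}\cdots T_{x_1}e_\emptyset\|^2\ge(1-\delta^2)^d\prod_{t=1}^df_{x_1\dots x_{t-1}}(x_t).$$
Averaging proves (2). $\square$

The strategy $F_D$ depends on the deck, whereas the law of the matrices must be fixed in advance. We therefore take a direct sum and let the operator norm select the right summand. Direct sums over relabelings play a similar role in [6] and [9].

*Proof of Theorem 1.1.* By continuity of $R$, we may choose $\varepsilon'$, $K$ and $\delta$ so that
$$\Big(1-\frac1K\Big)R(\alpha,\varepsilon')-\frac1K+\log(1-\delta^2)>R'. \tag{3.2}$$
Let $T_x=\bigoplus_DT_x^{F_D}$, where $D$ runs over the balanced decks. The dimension is at most $(d+1)|\Omega|^{n+d}=e^{O(n\log n)}$.

We first arrange the exact normalization. Every $f_w$ has mean between $1$ and $1+h/|\Omega|$ on $\Omega$. By Lemma 3.4(1), the matrix $G=|\Omega|^{-1}\sum_xT_x^2$ satisfies $\|G-1\|=O(n^{-5/2})$. For large $n$ this is at most $\theta:=n^{-2}$. Then
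$$J=\Big(\frac{1-(1-\theta)G}\theta\Big)^{1/2}$$
is well defined and has norm at most $\sqrt2$.

Independently for each $j$, let $A_j=J$ with probability $\theta$. Otherwise let $A_j=T_x$ for a uniformly random card $x$. Then $EA_j^2=1$ and $\|A_j\|\le C:=\sqrt\beta/\delta$.

Consider the event that $J$ is never drawn and that the $n$ cards are distinct and form a balanced deck $D$. By the union bound and Chebyshev's inequality, its probability tends to one. On this event, every $f_w$ of every strategy satisfies
$$\Big|\frac1n\sum_{x\in D}f_w(x)-1\Big|\le\varepsilon'+Kn^{-1/3}.$$
So Lemma 3.4(1) gives $\|\mathcal S_1-1\|\le\varepsilon'+o(1)$. For large $n$, Lemma 3.3, Lemma 3.4(2) and (3.2), applied to the summand $F_D$, give $\|\mathcal S_d\|\ge e^{R'n}$. This proves (2).

Off this event, $\|\mathcal S_1-1\|\le C^2+1$. Hence $\limsup_n\|\mathcal S_1-1\|_p\le\varepsilon'<\varepsilon$ for each $p<\infty$, which proves (1). $\square$

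*Proof of Corollary 1.4.* Part (1) follows from Theorem 1.1, Theorem 1.2(1) and the continuity of $R$.

In (2), Example 3.1 gives $\log\Lambda\ge d\log(1+\varepsilon)\sim d\varepsilon$. For the upper bound we may pass to a subsequence on which $d\varepsilon$ either tends to zero or stays bounded away from zero. In the first case apply Theorem 1.3. In the second case $d\to\infty$. Take $t=(1+\eta)d/n$ in (2.6), with $\eta>0$ fixed. The binomial probability tends to one, so
$$\log\Lambda\le(1+\eta+o(1))\,d\varepsilon .$$
Now let $\eta\to0$. $\square$

**Remark 3.5.** The dimension in Theorem 1.1 must be at least exponential when $R'>0$. Indeed, $E\|\mathcal S_d\|\le E\operatorname{tr}\mathcal S_d=m$ for $m\times m$ matrices. Note also that Theorem 1.1 keeps $\varepsilon$ fixed. We do not claim that Theorem 1.2 is sharp when $d$ is proportional to $n$ and $\varepsilon$ decreases with $n$.

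## 4. The incremental gradient method with random test vectors

The convergence theorem in [2, Section 4] assumes that the test vectors form an exact tight frame. Its error factor is close to one only for $o(\sqrt n)$ steps. For random test vectors and noiseless data, Theorem 2.1 covers a full pass.

Let $a_1,\dots,a_n$ be independent random vectors in $\mathbb R^m$, $m\ge2$, with $\|a_i\|^2=\mu>0$ and $Ea_ia_i^*=\sigma\cdot1$. Let $y_i=a_i^*x_*$. For a uniformly random ordering $i_1,\dots,i_n$ and a step size $0<\gamma<2/\mu$, the iteration is
$$x_k=x_{k-1}-\gamma a_{i_k}(a_{i_k}^*x_{k-1}-y_{i_k}).$$
Put $\varphi=1-\gamma(2-\gamma\mu)\sigma$. Since $\sigma=\mu/m$, we have $1-1/m\le\varphi<1$. Let
$$Q=\sup_{x_0\ne x_*}\frac{\mathbb E_{wo}\|x_n-x_*\|^2}{\|x_0-x_*\|^2},$$
where $\mathbb E_{wo}$ averages over the ordering only. The supremum allows $x_0$ to depend on the data. Thus $k$ independently shuffled passes through the same data multiply the mean square error by at most $Q^k$.

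**Theorem 4.1.** *Define $\kappa\in[0,1]$ by $E\lambda_{\min}\big(\frac1n\sum_ia_ia_i^*\big)=(1-\kappa)\sigma$. Then*
$$\varphi^n\le EQ\le\exp\big(-n(1-\varphi)(1-\sqrt\kappa)^2\big).$$

*Proof.* Let $A_i=\varphi^{-1/2}(1-\gamma a_ia_i^*)$. Then $EA_i^2=1$ and $Q=\varphi^n\|\mathcal S_n\|$. The lower bound follows from $E\mathcal S_n=1$.

Taking traces shows that $\lambda_{\min}(\frac1n\sum_ia_ia_i^*)\le\sigma$. So $\|\mathcal S_1\|\ge1$, and the constant in Theorem 2.1 is $h=n(1-\varphi)\kappa/\varphi$.

The matrices $1-\gamma a_ia_i^*$ are contractions, so $\varphi^n\mathcal S_n\le\varphi^k\mathcal S_k$ for all $k\le n$. Average these inequalities with the weights $\binom nkt^k(1-t)^{n-k}$, where $0\le t<1$. Theorem 2.1 with $d=n$ and $s=\varphi t/(1-t)$ gives
$$EQ\le(1-t+\varphi t)^ne^{hs}\le\exp\Big(-n(1-\varphi)\Big(t-\frac{\kappa t}{1-t}\Big)\Big).$$
Let $t$ tend to $1-\sqrt\kappa$. $\square$

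**Remark 4.2.** The matrix Chernoff inequality [14, Theorem 5.1.1] gives, for every $\theta>0$,
$$E\lambda_{\min}\Big(\sum_ia_ia_i^*\Big)\ge\frac{1-e^{-\theta}}\theta\,n\sigma-\frac{\mu\log m}\theta .$$
Hence $\kappa\le\sqrt{2m\log m/n}$. If $m\to\infty$ and $n/(m\log m)\to\infty$, the logarithms of the two bounds in Theorem 4.1 are asymptotically equal, uniformly in the step size.

## References

[1] W. Albar, M. Junge and M. Zhao. Noncommutative versions of the arithmetic-geometric mean inequality. arXiv:1703.00546, 2017.

[2] W. Albar, M. Junge and M. Zhao. On the symmetrized arithmetic-geometric mean inequality for operators. arXiv:1803.02435, 2018.

[3] F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.

[4] S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80:669–696, 2001.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

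[6] C. De Sa. Random reshuffling is not always better. *Advances in Neural Information Processing Systems* 33, 2020.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[8] Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *Proceedings of Machine Learning Research* 119:5608–5617, 2020.

[9] Z. Liu. A graph-theoretic approach to matrix AM–GM: counterexamples and sharp exponential bounds. arXiv:2611.07649, 2026.

[10] P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.* 111:47–53, 1991.

[11] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[12] B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.

[13] B. Recht and C. Ré. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184, 2012.

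[14] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8:1–230, 2015.

[15] R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24:2172–2178, 1996.
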